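# On the Optimality of Random Fourier Features for Preserving Laplacian Kernel Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Jiang, Wei and Wei (ICLR'23) showed that random Fourier features (RFF) need many dimensions to preserve the Laplacian kernel distance with relative error. Their bound concerns one rule for choosing frequencies, and on the line, where it is proved, importance sampling beats it exponentially. We show that in high dimension no choice of frequencies helps.

For $n$ points whose squared kernel distances are at least $\rho$, plain RFF attains relative error $\varepsilon$ with $O(\varepsilon^{-2}\rho^{-1}\log n)$ frequencies. For $n\ge \mathrm{poly}(1/(\varepsilon\rho))$ we prove a matching lower bound. It holds even if the frequencies are chosen after seeing the data and are followed by an arbitrary data-dependent linear map. Among product kernels, the bound holds exactly for those that satisfy a roughness condition at the origin, including $\exp(-\|x\|_p^p)$ for all $0<p<2$.

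We also give $n$ explicit points on which weighted Fourier features need $\Omega(n)$ frequencies for any constant distortion. In contrast, for $\exp(-\|x\|_2)$ and all other Gaussian scale mixtures, reweighting replaces $1/\rho$ by $\log(1/\rho)$.

## 1 Introduction

We ask how much can be gained by changing the frequencies in the random Fourier features method (Rahimi & Recht, 2007), when the goal is relative error for the kernel distance. A shift-invariant kernel $K$ with $K(0)=1$ has a feature mapping $\varphi$ into a Hilbert space, and its kernel distance is
$$\mathrm{dist}_\varphi(x,y)=\|\varphi(x)-\varphi(y)\|=\sqrt{2-2K(x-y)}.$$
RFF approximates $\varphi$ by the sines and cosines of $D$ random linear functionals.

For Gaussian kernels, RFF behaves much like the Johnson–Lindenstrauss transform (Chen & Phillips, 2017). Cheng et al. (2023) extended this to analytic kernels and found that it fails for the Laplacian kernel $K(x)=\exp(-\|x\|_1)$. There, a pair at distance $\rho$ forces $D=\Omega(\varepsilon^{-2}/\rho)$, already on the line. They recovered polylogarithmic dimension by a different construction, which first embeds $\ell_1$ nonlinearly into squared $\ell_2$.

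Their lower bound is a variance calculation for independent, equally weighted samples from the spectral measure. It leaves open whether one of the many refinements of RFF would do instead, such as importance sampling, quadrature, learned frequencies, or a learned linear layer on top of the features. This is a real possibility: on the line, importance sampling does reduce $1/\rho$ to $\log(1/\rho)$. Nor can general dimension bounds exclude it, since the kernel distance is Euclidean and some map into $O(\varepsilon^{-2}\log n)$ dimensions always exists (Johnson & Lindenstrauss, 1984).

### 1.1 Our Contributions

We treat all these refinements at once. A *Fourier map with $D$ frequencies* is any map
$$F(x)=\sum_{j=1}^D\big(v_j\cos\langle\omega_j,x\rangle+v_j'\sin\langle\omega_j,x\rangle\big),$$
where $\omega_j\in\mathbb R^d$, and $v_j,v'_j$ are vectors in a Euclidean space of any dimension. It is *diagonal* if
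$$F(x)=\big(\sqrt{w_j}\cos\langle\omega_j,x\rangle,\ \sqrt{w_j}\sin\langle\omega_j,x\rangle\big)_{j\le D}$$
for some weights $w_j\ge0$. Write $\mathrm{dist}_F(x,y)=\|F(x)-F(y)\|$. We call $F$ an *$\varepsilon$-embedding* of a set $P$ if $\mathrm{dist}_F\in(1\pm\varepsilon)\,\mathrm{dist}_\varphi$ on all pairs of $P$.

A set $P$ is *$\rho$-separated* if $1-K(x-y)\ge\rho$ for all distinct $x,y\in P$. By Bernstein's inequality, plain RFF with $O(\varepsilon^{-2}\rho^{-1}\log n)$ frequencies is an $\varepsilon$-embedding of any $n$ such points, with high probability.

**Lower Bounds.** Our main result is that for the Laplacian kernel this estimate is optimal among all Fourier maps, in all three parameters simultaneously.

**Theorem 1.1** (Lower bound; see Theorem 5.1). *Let $K(x)=\exp(-\|x\|_1)$. There are constants $c,C>0$ such that the following holds for all $0<\varepsilon,\rho\le c$ and $n\ge(\varepsilon\rho)^{-C}$. There is a $\rho$-separated set $P$ of at most $n$ points in some $\mathbb R^d$, such that every Fourier map that is an $\varepsilon$-embedding of $P$ has*
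$$D\ge c\,\frac{\log n}{\varepsilon^2\rho}.$$

One can take $d=O(\varepsilon^{-2}\rho^{-1}\log n)$. For diagonal maps we prove $D=\Omega(\varepsilon^{-2}\rho^{-1}\log(n\rho))$ in the wider range $n\ge\varepsilon^{-C}/\rho$ (Theorem 4.1).

The proof shows that an accurate map must put much of its weight on frequencies that have at least one large coordinate, but only a bounded number of them. If there are few frequencies, these coordinates form a small set $A$. The map then overreacts when the data are tilted slightly towards $A$. A small random sample can imitate all these tilts at once, and this gives the factor $\varepsilon^{-2}\log n$.

**A Characterization for Product Kernels.** A *product kernel* has the form $K(x)=\prod_i\kappa(x_i)$ in every dimension, where $\kappa$ is a kernel on $\mathbb R$ that tends to $0$ at infinity. We call it *rough* if
$$\liminf_{t\to0}\frac{1-\kappa(2t)}{1-\kappa(t)}<4 .$$
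For $\exp(-\|x\|_p^p)$ with $0<p\le 2$ the limit is $2^p$, so this kernel is rough exactly when $p<2$.

**Theorem 1.2** (Characterization; see Theorems 3.1(b) and 5.1). *The conclusion of Theorem 1.1 holds for a product kernel, with $c$ depending on the kernel, if and only if the kernel is rough.*

**Linearly Many Frequencies at Any Constant Distortion.** Say that $F$ has distortion $\alpha$ on $P$ if, after rescaling $F$, we have $\mathrm{dist}_\varphi\le\mathrm{dist}_F\le\alpha\,\mathrm{dist}_\varphi$ on $P$.

**Theorem 1.3** (Explicit example). *Let $K(x)=\exp(-\|x\|_1)$, let $\alpha\ge1$, and let $m\ge2$ be a power of two. There is an explicit set of $n=O(m\log2\alpha)$ points in $\mathbb R^m$ on which every diagonal Fourier map of distortion $\alpha$ has $D\ge m/(80\alpha^4)$.*

For constant $\alpha>1$ the resulting bound $\Omega(n)$ is tight (Appendix D).

**Upper Bounds.** Lack of smoothness alone does not explain these lower bounds. The kernel $\exp(-\|x\|_2)$ agrees with the Laplacian kernel on the line, so the lower bound of Cheng et al. applies to it too. But it is a *Gaussian scale mixture*: it equals $\mathbb E\,e^{-S\|x\|_2^2/2}$ for a random $S>0$. So are all Matérn kernels.

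**Theorem 1.4** (Upper bound; see Theorem 3.1(c)). *For every Gaussian scale mixture there is a data-oblivious random diagonal Fourier map with $O(\varepsilon^{-2}\log(1/\rho)\log n)$ frequencies that is an $\varepsilon$-embedding of any fixed $\rho$-separated set of $n$ points, with probability at least $1-1/n$.*

### 1.2 Related Work

The closest work is Cheng et al. (2023), with which we compare in Appendix D. Dutta & Dutta (2026) show that, for Gaussian scale mixtures, plain RFF gives relative error on a whole manifold exactly when $\mathbb E S<\infty$. Their lower bounds also concern independent samples from the spectral measure. We know of no earlier lower bound that grows with $1/\rho$ and lets the frequencies be chosen freely.

Fourier maps include leverage-score features (Avron et al., 2017; Erdélyi et al., 2020), quadrature features (Dao et al., 2017) and structured features (Le et al., 2013; Mahabadi et al., 2026). The squared distances of a diagonal map have the same form as the Laplacian eigenvalues of an abelian Cayley graph. Basu et al. (2026) give optimal sparsifiers for such graphs. There every element of a finite group is a constraint, whereas we have only $n$ points.

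Dimension reduction with target space $\ell_1$ is impossible (Brinkman & Charikar, 2005; Andoni et al., 2011). For linear maps this goes back to Charikar & Sahai (2002). The idea of playing basis vectors against the rows of a Hadamard matrix comes from the treatment of that case by Lee et al. (2005). Larsen & Nelson (2016) combined a random hard set with a union bound over maps to show that the Johnson–Lindenstrauss lemma is optimal for linear maps, and we use this strategy too.

Averaging an embedding over translations is classical (Aharoni et al., 1985), and our choice of random shifts in Section 5 follows Alon & Roichman (1994). Theorem 1.4 is a short application of sensitivity sampling (Langberg & Schulman, 2010), in the spirit of multiscale embeddings (Assouad, 1983; Bartal et al., 2011).

## 2 Preliminaries

**Random Fourier Features.** A kernel is a continuous positive definite function $K:\mathbb R^d\to\mathbb R$ with $K(0)=1$. By Bochner's theorem, $K(x)=\mathbb E\cos\langle\omega,x\rangle$, where $\omega$ is drawn from the spectral measure of $K$. Plain RFF is the diagonal map with independent frequencies from this measure and $w_j=1/D$.

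If $\kappa$ defines a product kernel, then $\sup_{|t|\ge t_0}|\kappa(t)|<1$ for every $t_0>0$. Indeed, $|\kappa(t)|=1$ at some $t\neq0$ would make $|\kappa|$ periodic.

**Forms.** We identify $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ with $(-\pi,\pi]^m$, and norms of elements of $\mathbb T^m$ refer to this representative. For $\theta\in\mathbb T^m$ and $z\in\mathbb Z^m$ let
$$f_\theta(z)=1-\cos\langle\theta,z\rangle .$$
A *form* is a finite sum $Q=\sum_\theta w_\theta f_\theta$ with positive weights. If $F$ is diagonal with $D$ frequencies and $\iota:\mathbb R^m\to\mathbb R^d$ is linear, then $z\mapsto\mathrm{dist}_F(\iota z,0)^2$ is a form with at most $D$ frequencies.

**Fact 2.1.** *If $|t|\le\pi$ and $u=1-\cos t$, then*
$$1-\cos2t=4u-2u^2\qquad\text{and}\qquad 2t^2/\pi^2\le u\le t^2/2\le u+2u^2 .$$

The last inequality follows from $t^2/2-u\le t^4/24\le\pi^4u^2/96$.

For $m$ a power of two, let $H\subset\{\pm1\}^m$ be the set of rows of a Hadamard matrix. By orthogonality,
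$$\frac1m\sum_{h\in H}f_\theta(h)\le\min\{2,\ \|\theta\|_2^2/2\}.\tag{1}$$

## 3 Upper Bounds

**Theorem 3.1.** *Let $0<\varepsilon,\rho\le1/2$, and let $P$ be a $\rho$-separated set of $n\ge2$ points. Each of the following is an $\varepsilon$-embedding of $P$ with probability at least $1-1/n$.*

*(a) For any kernel, plain RFF with $D=O(\varepsilon^{-2}\rho^{-1}\log n)$.*

*(b) For a product kernel that is not rough, plain RFF with $D=O\big((\varepsilon+\eta(\rho))\,\varepsilon^{-2}\rho^{-1}\log n\big)$. Here $\eta$ depends only on $\kappa$, and $\eta(\rho)\to0$ as $\rho\to0$.*

*(c) For a Gaussian scale mixture, a random diagonal map with $D=O(\varepsilon^{-2}\log(1/\rho)\log n)$, whose law depends only on $K$, $\rho$ and $D$.*

The proof is in Appendix A. Letting $\varepsilon,\rho\to0$ in (b) gives the "only if" part of Theorem 1.2.

## 4 Lower Bounds

This section treats diagonal maps. We first prove Theorem 1.3, and then the following.

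**Theorem 4.1.** *There is an absolute constant $C_1$, and for every rough product kernel a constant $c>0$, such that the following holds for $0<\varepsilon,\rho\le c$ and $n\ge\varepsilon^{-C_1}/\rho$. There is a $\rho$-separated set of at most $n$ points for which every diagonal $\varepsilon$-embedding has $D\ge c\,\varepsilon^{-2}\rho^{-1}\log(n\rho)$.*

### 4.1 Proof of Theorem 1.3: An Explicit Example

Let $J=2^\ell$ be the power of two in $[5\alpha^2,10\alpha^2)$, and let
$$P=\tfrac1m\big(\{0\}\cup H\cup\{2^le_i: 0\le l\le\ell,\ i\in[m]\}\big).$$
Suppose $\mathrm{dist}_\varphi\le\mathrm{dist}_F\le\alpha\,\mathrm{dist}_\varphi$ on $P$. Then the form $Q(z)=\frac m2\mathrm{dist}_F(z/m,0)^2$ satisfies
$$Q(2^le_i)\le\alpha^2J\quad(l\le\ell),\qquad Q(h)\ge(1-e^{-1})m\ge m/2\quad(h\in H).$$

Call a frequency $\theta$ *heavy* if $w_\theta>\alpha^2J$. For heavy $\theta$, the first inequality gives $\cos(2^l\theta_i)>0$ for all $i$ and all $l\le\ell$. By induction on $l$, starting from $|\theta_i|\le\pi$, we get $|2^l\theta_i|<\pi/2$.

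Since $1-\cos t\ge0.4t^2$ for $|t|\le\pi/2$, the bound on $Q(Je_i)$ now gives
$$\sum_{\theta\text{ heavy}}w_\theta\theta_i^2\le 2.5\alpha^2/J\le1/2\qquad\text{for every }i.$$
Averaging $Q$ over $H$ and using (1), we obtain $m/2\le2\alpha^2JD+m/4$. Hence $D\ge m/(80\alpha^4)$. ∎

### 4.2 The Hard Set

Fix a rough product kernel. Choose $\gamma\in(0,1]$ so that the liminf in the definition of roughness is less than $4-\gamma$. From now on, $\varepsilon$ and $\rho$ are smaller than a suitable constant that depends only on $\gamma$.

Let $T\ge\varepsilon^{-C_1}$, with $C_1$ fixed below, and put
$$q=\gamma/128,\qquad\tau=56\varepsilon/q .$$
Let $k$ and $r$ be the powers of two with
$$\frac{\ln T}{4\tau^2}<k\le\frac{\ln T}{2\tau^2},\qquad\frac{q^2}{16\rho}<r\le\frac{q^2}{8\rho}.$$
Then $\tau\le1$ and $k,r\ge2$. Set
$$m=rk=\Theta_\gamma(\varepsilon^{-2}\rho^{-1}\log T).$$

**Placing the lattice.** Let $a_0=4\rho/(qk)$. For small $t>0$, the function $\psi=-\ln\kappa$ is positive and continuous, and it tends to $0$ with $t$.

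The ratio $\psi(2t)/\psi(t)$ is below $4-\gamma$ for arbitrarily small $t$, by roughness. It also exceeds $1$ for arbitrarily small $t$, since otherwise $\psi(2^{-l}t)$ could not tend to $0$. By continuity we may fix $t$ with
$$\psi(t)\le a_0\qquad\text{and}\qquad\beta:=\psi(2t)/\psi(t)\in[1,4-\gamma].$$
Let $M=\lceil a_0/\psi(t)\rceil$ and $a=M\psi(t)\in[a_0,2a_0]$. Then
$$q/4<am\le q.\tag{2}$$

Let $\iota:\mathbb R^m\to\mathbb R^{mM}$ multiply by $t$ and repeat each coordinate $M$ times. For the Laplacian kernel one can take $\gamma=1$, $t=a_0$ and $M=1$.

The function $g(s)=(1-e^{-as})/a$ is concave and $1$-Lipschitz on $[0,\infty)$, with $g(0)=0$. Put $G(z)=g(\|z\|_1)$. For $z\in\{0,\pm1\}^m$,
$$1-K(\iota z)=aG(z),\qquad1-K(2\iota z)=a\,g(\beta\|z\|_1)\le a(4-\gamma)G(z).\tag{3}$$

**Tilted distributions.** For $A\subseteq[k]$, let $\mu_A$ be the law on $\{0,\pm1\}^k$ with independent symmetric coordinates in which coordinate $i$ is nonzero with probability $q_i$. Here $q_i=q(1+\tau)$ for $i\in A$, and $q_i=q$ otherwise. Then
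$$\mathbb E_{\mu_A}f_\theta=1-\prod_i\big(1-q_i(1-\cos\theta_i)\big).\tag{4}$$
The next lemma says that one small set, suitably weighted, imitates all $2^k$ of these laws.

**Lemma 4.2.** *There is an absolute constant $C_0\geq 1$ with the following property. Let $N=\lceil(k/\varepsilon)^{C_0}e^{\tau^2k}\rceil$, and suppose $N^2e^{-qk/8}\le1/4$. Then there is a set $Z\subset\{0,\pm1\}^k$ of size $N$ such that:*

*(i) every $z\in Z$ has support of size at least $qk/2$, and the supports of any two elements differ in at least $qk/2$ places;*

*(ii) for every $A\subseteq[k]$ there are weights $c_A(z)\ge0$ with*
$$\sum_{z\in Z}c_A(z)f(z)\in(1\pm\varepsilon)\,\mathbb E_{\mu_A}f$$
*for $f=G$ and for all $f=f_\theta$, $\theta\in\mathbb T^k$.*

The proof is in Appendix B.

Take $C_1=12C_0$. Since $k/\varepsilon\le\varepsilon^{-3}\ln T$, for small $\varepsilon$ we have
$$N\le2T^{3/4}(\ln T)^{C_0}\le T,\qquad N^2e^{-qk/8}\le T^{2-q/(32\tau^2)}\le1/4.$$
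So the lemma applies.

**The set.** Split $[m]$ into $r$ blocks of size $k$. Let $X_1\subset\{0,\pm1\}^m$ consist of the vectors that equal an element of $Z$ on one block and vanish elsewhere. Define
$$X=\{0\}\cup H\cup X_1\cup\{2z:z\in X_1\}.$$
Then $|X|\le1+m+2rN\le4rN\le T/\rho$.

Any two elements of $X$ differ by $\pm1$ or $\pm2$ in at least $qk/2$ coordinates. If neither is in $H$, this follows from (i). If at least one is in $H$, there are at least $m/2$ such coordinates. Each such coordinate contributes a factor of at most $e^{-a}$ to $|K|$, because $\beta\ge1$. Since $1-e^{-aqk/2}\ge1-e^{-2\rho}\ge\rho$, the set $\iota X$ is $\rho$-separated.

### 4.3 A Packing Lemma for Frequencies

Call a form $Q$ on $\mathbb Z^m$ *accurate* if
$$aQ(z)\in(1\pm4\varepsilon)(1-K(\iota z))\qquad\text{for all }z\in X.$$

**Lemma 4.3.** *Let $Q$ be accurate, and let $\mathcal B$ be a set of its frequencies with total weight less than $qm/16$. Then $Q$ has $\lceil q^2m/128\rceil$ frequencies outside $\mathcal B$, any two of which satisfy $\|\theta-\theta'\|_\infty\ge q/2$ in $\mathbb T^m$.*

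**Intuition.** A frequency with only small coordinates grows fourfold when $z$ is doubled, which is too fast for a rough kernel. A frequency with many large coordinates saturates, so it contributes too little on $H$. The remaining frequencies must carry substantial weight. The tilts show that their large coordinates cannot be confined to a small set.

*Proof.* For a frequency $\theta$ put
$$u_i(\theta)=1-\cos\theta_i,\qquad\lambda(\theta)=\sum_iu_i(\theta),\qquad\sigma(\theta)=\sum_iu_i(\theta)^2.$$
Call $\theta$ *short* if $\lambda(\theta)\le4$. Define
$$W=\sum_{\theta\text{ not short}}w_\theta,\qquad\Lambda=\sum_{\theta\text{ short}}w_\theta\lambda(\theta),\qquad\Sigma=\sum_{\theta\text{ short}}w_\theta\sigma(\theta).$$
For $A\subseteq[m]$, let $\nu_A$ be the sum, over the blocks $b$, of the law $\mu_{A\cap b}$ placed on block $b$. This measure has total mass $r$. We write $\nu_Af$ for the integral of $f$.

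*Step 1: from points to averages.* On each block, both $Q$ and $Q(2\,\cdot)$ are nonnegative combinations of functions $f_\theta$, so Lemma 4.2(ii) applies to them. For small $\varepsilon$,
$$1-7\varepsilon\le\frac{(1-4\varepsilon)(1-\varepsilon)}{1+\varepsilon}\qquad\text{and}\qquad\frac{(1+4\varepsilon)(1+\varepsilon)}{1-\varepsilon}\le1+7\varepsilon.$$
Accuracy and (3) therefore give
$$\nu_AQ\in(1\pm7\varepsilon)\,\nu_AG,\qquad\nu_\emptyset\big(Q(2\,\cdot)\big)\le(1+7\varepsilon)(4-\gamma)\,\nu_\emptyset G.\tag{5}$$
Since $g$ is $1$-Lipschitz, the monotone coupling of supports gives
$$\nu_\emptyset G\le qm,\qquad\nu_AG\le\nu_\emptyset G+\tau q|A|.\tag{6}$$

*Step 2: $\Sigma$ is large.* For numbers $p_b\in[0,1]$ we have $\sum_b(1-p_b)\ge1-\prod_bp_b$. With (4), this gives
$$\nu_\emptyset f_\theta\ge1-e^{-q\lambda(\theta)}.$$
We use this together with $1-e^{-x}\ge x(1-x/2)$, $8\varepsilon\le q$ and $q\le1/128$.

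First, $\nu_\emptyset f_\theta\ge q(1-2q)\min\{\lambda(\theta),4\}$. By (5) and (6),
$$4W+\Lambda\le\frac{1+q}{1-2q}\,m\le(1+4q)m.\tag{7}$$

Second, a short $\theta$ has $\lambda(2\theta)=4\lambda(\theta)-2\sigma(\theta)\le16$ by Fact 2.1. So $\nu_\emptyset f_{2\theta}\ge q(1-8q)(4\lambda(\theta)-2\sigma(\theta))$. Dropping the other frequencies, whose contributions are nonnegative, we get
$$4\Lambda-2\Sigma\le\frac{1+q}{1-8q}(4-\gamma)m\le(4-\gamma+40q)m.\tag{8}$$

Third, by (2) every $h\in H$ has $Q(h)\ge(1-4\varepsilon)g(m)\ge(1-q)m$. Fact 2.1 gives $\|\theta\|_2^2/2\le\lambda(\theta)+2\sigma(\theta)$. Averaging over $H$ and using (1),
$$2W+\Lambda+2\Sigma\ge(1-q)m.\tag{9}$$

Take eight times (9), and subtract (8) and four times (7). The terms $W$ and $\Lambda$ cancel, leaving $18\Sigma\ge(\gamma-64q)m=64qm$. Hence
$$\Sigma\ge3.5\,qm.\tag{10}$$

*Step 3: a small set of coordinates contributes little.* Let $|A|\le qm/16$, and put
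$$\Lambda_A=\sum_{\theta\text{ short}}w_\theta\sum_{i\in A}u_i(\theta).$$
By (5), (6) and the choice of $\tau$,
$$\nu_AQ-\nu_\emptyset Q\le14\varepsilon qm+2\tau q|A|=\tau q\,(qm/4+2|A|).$$

On the other hand, when all $q_i$ lie in $[q,2q]$, the derivative of (4) in $q_i$ is
$$u_i\prod_{i'\ne i}(1-q_{i'}u_{i'}),$$
where $i'$ ranges over the block of $i$. This is nonnegative for every frequency. For a short frequency it is at least $u_i(1-8q)\ge u_i/2$. Raising $q_i$ by $\tau q$ for each $i\in A$ therefore gives $\nu_AQ-\nu_\emptyset Q\ge\tau q\Lambda_A/2$. Comparing the two bounds,
$$\Lambda_A\le qm/2+4|A|\le0.75\,qm.\tag{11}$$

*Step 4: greedy selection.* Suppose we have selected $j<q^2m/128$ short frequencies. Let $A$ be the set of coordinates $i$ at which one of them has $u_i\ge q/2$. Then $|A|\le8j/q\le qm/16$.

Consider the terms $w_\theta u_i(\theta)^2$ that make up $\Sigma$. Those with $u_i(\theta)<q$ sum to at most $q\Lambda\le1.5\,qm$, by (7). Those with $i\in A$ sum to at most $2\Lambda_A\le1.5\,qm$, by (11). By (10), the remaining terms sum to at least $qm/2$.

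A short frequency has $\sigma(\theta)\le8$. So the short frequencies with $u_i(\theta)\ge q$ for some $i\notin A$ have total weight at least $qm/16$. One of them lies outside $\mathcal B$, and we select it. At that coordinate $i$, every earlier frequency has $u_i<q/2$. As the cosine is $1$-Lipschitz on the circle, the new frequency is at distance at least $q/2$ from all earlier ones. ∎

*Proof of Theorem 4.1.* Take $T=n\rho$ and $P=\iota X$. If $F$ is a diagonal $\varepsilon$-embedding of $P$, then $Q(z)=\mathrm{dist}_F(\iota z,0)^2/(2a)$ is an accurate form. Lemma 4.3 with $\mathcal B=\emptyset$ gives $D\ge q^2m/128$. ∎

## 5 Beyond Reweighting: Fourier Features with an Arbitrary Linear Layer

**Theorem 5.1.** *There is an absolute constant $C$, and for every rough product kernel a constant $c>0$, such that the following holds for $0<\varepsilon,\rho\le c$ and $n\ge(\varepsilon\rho)^{-C}$. There is a $\rho$-separated set of at most $n$ points for which every Fourier map that is an $\varepsilon$-embedding has $D\ge c\,\varepsilon^{-2}\rho^{-1}\log n$.*

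A general Fourier map does not have translation-invariant distances. It may also use huge coefficients on nearly equal frequencies, and be enormous away from the data. So we truncate it before averaging over translations. The resulting form has many frequencies, but a rank argument shows that, apart from a set of small weight, only $O(D)$ of them can be pairwise far apart.

**The point set.** Let $C=\max\{2C_1,72\}$, and use the construction of Section 4.2 with $T=\sqrt n$. By making $c$ small, we may assume that $m\ge54/(\varepsilon\rho)$ and that $m$ exceeds any given constant depending on $q$. Since $m\le\varepsilon^{-2}\rho^{-1}\ln n$, we also have $1+m^9|X|\le n$. Put
$$R=m^8,\qquad\delta=m^{-5},\qquad\mathcal C=\{0,\dots,R-1\}^m.$$
Call $y\in\mathcal C$ *good* for $F$ if $F$ has relative error at most $\varepsilon$ on the pair $(\iota y,0)$ and on all pairs $(\iota y,\iota(y+z))$ with $z\in X$.

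**Lemma 5.2.** *There is a set $Y\subseteq\mathcal C$ with $|Y|\le m^9$ such that $P=\iota(\{0\}\cup(Y+X))$ is $\rho$-separated and has the following property. If a Fourier map with at most $m$ frequencies is an $\varepsilon$-embedding of $P$, then all but a $\delta$ fraction of $\mathcal C$ is good for it.*

The proof is in Appendix C.

*Proof of Theorem 5.1.* Let $F$ be an $\varepsilon$-embedding of this $P$, with frequencies $\omega_1,\dots,\omega_D$. We show that $D=\Omega(q^2m)$, so we may assume $D\le m$. Throughout, $y$ is uniform in $\mathcal C$. For any integer vector $z$ with $\|z\|_\infty\le m^2$,
$$\Pr[\,y+z\text{ is not a good point of }\mathcal C\,]\le\delta+m^3/R=2\delta.\tag{12}$$

**Truncating and averaging.** Define $\Psi(y)=F(\iota y)-F(0)$ at the good points of $\mathcal C$, and $\Psi(y)=0$ at its other points. Extend $\Psi$ to $\mathbb Z^m$ with period $R$ in each coordinate. Kernel distances are at most $2$, so $\|\Psi\|\le3$ everywhere.

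Let $\Theta=(2\pi/R)\mathbb Z^m/2\pi\mathbb Z^m$, and expand
$$\Psi(y)=\sum_{\theta\in\Theta}\widehat\Psi_\theta\, e^{\mathrm i\langle\theta,y\rangle}.$$
Let $Q$ be the form with weights $w_\theta=\|\widehat\Psi_\theta\|^2/a$. By Parseval's identity,
$$2aQ(z)=\mathbb E\|\Psi(y+z)-\Psi(y)\|^2 .$$

Fix $z\in X\setminus\{0\}$, and let $d_z^2=2-2K(\iota z)\ge2\rho$. With probability at least $1-3\delta$, both $y$ and $y+z$ are good points of $\mathcal C$. In that case $\|\Psi(y+z)-\Psi(y)\|^2$ is within $3\varepsilon d_z^2$ of $d_z^2$. Otherwise it is within $36$ of $d_z^2$. Since $\delta\le\varepsilon\rho/54$,
$$|2aQ(z)-d_z^2|\le3\varepsilon d_z^2+108\delta\le4\varepsilon d_z^2 .$$
Thus $Q$ is accurate.

**Choosing shifts.** Let $L=m^4$. We claim that there are $b_1,\dots,b_L\in\{0,\dots,m^2-1\}^m$ such that
$$\Big|\frac1L\sum_{l=1}^Le^{\mathrm i\langle\theta,b_l\rangle}\Big|\le\frac1m\qquad\text{for all }\theta\in\Theta\text{ with }\|\theta\|_\infty\ge q/2.\tag{13}$$
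Choose them independently and uniformly. Summing a geometric series in a coordinate with $|\theta_i|\ge q/2$, we see that each term has mean of modulus at most $1/(m^2\sin(q/4))\le1/(2m)$. By Hoeffding's inequality, (13) fails for a given $\theta$ with probability at most $4e^{-m^2/16}$. As $|\Theta|=m^{8m}$, a union bound proves the claim.

**The rank argument.** For $\theta\in\mathbb T^m$ define the unit vector
$$\chi_\theta=L^{-1/2}\big(e^{\mathrm i\langle\theta,b_l\rangle}\big)_{l\le L}\in\mathbb C^L.$$
Let $V$ be the span of $\chi_0$ and the vectors $\chi_{\pm\iota^\top\omega_j}$, so that $\dim V\le2D+1$. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

Let $\Gamma(y)$ be the matrix whose $l$-th row is $L^{-1/2}\Psi(y+b_l)$. Then
$$\Gamma(y)=\sum_{\theta\in\Theta}e^{\mathrm i\langle\theta,y\rangle}\chi_\theta\widehat\Psi_\theta^\top,$$
and its squared Frobenius norm is at most $9$. If all the points $y+b_l$ are good points of $\mathcal C$, then every column of $\Gamma(y)$ lies in $V$, by the definition of a Fourier map. By Parseval's identity and (12),
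$$\sum_\theta\|\widehat\Psi_\theta\|^2\,\|\Pi\chi_\theta\|^2=\mathbb E\|\Pi\,\Gamma(y)\|_{\mathrm{Frob}}^2\le9\cdot2\delta L=18/m.$$
By (2), the set $\mathcal B=\{\theta:\|\Pi\chi_\theta\|^2>1/2\}$ therefore has weight at most $36/(am)\le144/q<qm/16$ in $Q$.

Lemma 4.3 now gives $s=\lceil q^2m/128\rceil\le m$ frequencies $\theta_1,\dots,\theta_s$ outside $\mathcal B$, pairwise at distance at least $q/2$. By (13), the Gram matrix of the vectors $\chi_{\theta_j}$ has off-diagonal entries of modulus at most $1/m$. So it has operator norm at most $2$, and so does $\sum_j\chi_{\theta_j}\chi_{\theta_j}^*$. Hence
$$\frac s2\le\sum_{j=1}^s\|(I-\Pi)\chi_{\theta_j}\|^2=\operatorname{tr}\Big((I-\Pi)\sum_j\chi_{\theta_j}\chi_{\theta_j}^*\Big)\le2(2D+1).$$
For large $m$ this gives $D\ge q^2m/2048=\Omega_\gamma(\varepsilon^{-2}\rho^{-1}\log n)$. ∎

# Appendices

## A Proof of Theorem 3.1

Fix a pair of points with difference $x$, and let $\mu=1-K(x)\ge\rho$. In each case, half the squared embedded distance is the average of $D$ independent copies of a variable $U$ with mean $\mu$. It suffices to show that this average lies in $(1\pm\varepsilon)\mu$ with probability at least $1-n^{-3}$.

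*(a)* Here $U=1-\cos\langle\omega,x\rangle\in[0,2]$. By Bernstein's inequality, it is enough that $D$ be a large constant times
$$\big(\varepsilon^{-2}\,\mathbb EU^2/\mu^2+\varepsilon^{-1}/\mu\big)\log n.\tag{14}$$
Now use $\mathbb EU^2\le2\mu$.

*(b)* By Fact 2.1, $\mathbb EU^2=2\mu-\frac12(1-K(2x))$. The same fact shows that the ratio in the definition of roughness never exceeds $4$. So for a kernel that is not rough this ratio tends to $4$, and so does $\ln\kappa(2t)/\ln\kappa(t)$.

We have $|\kappa(x_i)|\ge1-\mu$ for all $i$. Hence $\|x\|_\infty\to0$ as $\mu\to0$, uniformly in $d$. It follows that $K(2x)=K(x)^{4+o(1)}$ and $\mathbb EU^2=o(\mu)$, again uniformly in $d$.

Thus $\mathbb EU^2/\mu^2=o(1/\rho)$ uniformly for $\rho\le\mu\le\sqrt\rho$, while $\mathbb EU^2/\mu^2\le2/\sqrt\rho$ for $\mu\ge\sqrt\rho$. Substituting in (14) proves (b).

*(c)* For $R\in(0,\infty]$ put $\phi_R(s)=1-e^{-sR^2/2}$. The mean $\mathbb E\phi_R(S)$ increases continuously and strictly from $0$ to $1$ with $R$. Let $L=\lceil\log_2(1/\rho)\rceil$. For $0\le l<L$, choose $R_l$ with $\mathbb E\phi_{R_l}(S)=2^{-l}$, so that $R_0=\infty$. Then
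$$p(s)=\frac1L\sum_{l=0}^{L-1}2^l\phi_{R_l}(s)$$
is a positive probability density with respect to the law of $S$. Draw each $s_j$ independently with this density, draw $\omega_j\sim N(0,s_jI)$, and set $w_j=1/(Dp(s_j))$.

Let $R=\|x\|_2$. Then $U=(1-\cos(\sqrt s R\zeta))/p(s)$ with $\zeta$ standard normal, and $\mathbb EU=\mathbb E\phi_R(S)=\mu$.

Choose $l<L$ with $2^{-l-1}\le\mu\le2^{-l}$. Then $R\le R_l$, so $p(s)\ge\phi_R(s)/(2\mu L)$. Also,
$$1-\cos(\sqrt sR\zeta)\le\min\{1,sR^2\}(2+\zeta^2)\le3\phi_R(s)(2+\zeta^2).$$
Therefore, for every integer $j\ge2$,
$$\mathbb EU^j\le(2\mu L)^{j-1}\,3^j\,\mathbb E(2+\zeta^2)^j\;\mathbb E\phi_R(S)\le j!\,C_2^{\,j}L^{j-1}\mu^j,$$
where $C_2$ is an absolute constant. The moment form of Bernstein's inequality bounds the failure probability by $2\exp(-\Omega(\varepsilon^2D/L))$. ∎

## B Proof of Lemma 4.2

Let $Z$ consist of $N$ independent samples from $\mu_\emptyset$.

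*Property (i).* The size of a support is binomial with mean $qk$. The size of the symmetric difference of two supports is binomial with mean $2q(1-q)k\ge qk$. By the Chernoff bound, (i) fails with probability at most $N^2e^{-qk/8}\le1/4$. When (i) holds, the samples are distinct.

*Property (ii).* The case $\theta=0$ is trivial. Write a nonzero $\theta$ as $sv$, with $\|v\|_2=1$ and $0<s\le\pi\sqrt k$. We may replace $f_\theta$ by
$$f_\theta(z)/s^2=\int_0^y(y-x)\cos(sx)\,dx,\qquad\text{where } y=|\langle v,z\rangle|\le\sqrt k.\tag{15}$$
Let $\mathcal F$ consist of these functions and $G$. All of them take values in $[0,k]$.

Every $f\in\mathcal F$ satisfies $\mathbb E_{\mu_A}f\ge q/(5k)$. For $G$ this holds because $g(1)\ge1/2$. For the others, let $\lambda=\sum_i(1-\cos\theta_i)$, which lies in $[s^2/5,2k]$ by Fact 2.1. By (4),
$$\mathbb E_{\mu_A}f_\theta\ge1-e^{-q\lambda}\ge\frac{q\lambda}{1+q\lambda}\ge\frac{qs^2}{5k}.$$
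It is therefore enough to achieve additive error $4\xi$ on $\mathcal F$, where $\xi=\varepsilon q/(20k)$.

Let $L_A=\mu_A/\mu_\emptyset$ be the likelihood ratio. By independence of the coordinates,
$$\mathbb E_{\mu_\emptyset}L_A^2=\Big(1+\frac{q\tau^2}{1-q}\Big)^{|A|}\le e^{\tau^2k/3}.$$
Put $B=ke^{\tau^2k/3}/\xi$, and define
$$c_A(z)=L_A(z)\,\mathbf 1[L_A(z)\le B]/N.$$
For $f\in\mathcal F$, the expectation of $\sum_{z\in Z}c_A(z)f(z)$ differs from $\mathbb E_{\mu_A}f$ by at most $k\,\mathbb E_{\mu_\emptyset}L_A^2/B\le\xi$. By Hoeffding's inequality, the sum deviates from its expectation by more than $\xi$ with probability at most
$$2\exp\big(-2N\xi^2/(kB)^2\big).$$

The function in (15) is $k^2$-Lipschitz in $s$ and in $v$, uniformly in $z$. So $\mathcal F$ has a $(\xi/B)$-net in the supremum norm whose size has logarithm $O(k\log(kB/\xi))=O(k^2/\xi)$. A union bound over this net and the $2^k$ sets $A$ has failure probability at most $1/4$, provided that $N$ is at least a large constant times
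$$k^6\xi^{-5}e^{2\tau^2k/3}.$$
Since $\varepsilon\le q$, we have $1/\xi\le20k/\varepsilon^2$, so this holds for a large absolute constant $C_0$.

Finally, $\sum_zc_A(z)\le B$. Passing from a function to its nearest net point thus changes the weighted sum by at most $\xi$, and the true mean by at most $\xi$. The total error is at most $4\xi$. Both properties hold together with probability at least $1/2$. ∎

## C Proof of Lemma 5.2

We use the following bound on sign patterns.

**Lemma C.1** (Warren, 1968; Pollack & Roy, 1993). *There is an absolute constant $C_3$ such that any $s$ real polynomials of degree at most $d_0$ in $\ell\le s$ variables realize at most $(C_3d_0s/\ell)^\ell$ sign patterns in $\{-,0,+\}^s$.*

Let $Y$ consist of $m^9$ independent uniform samples from $\mathcal C$.

*Good points.* Pad the Fourier map with zero terms so that it has exactly $m$ frequencies, and put $\theta_j=\iota^\top\omega_j$. Consider the $6m^2$ variables given by the numbers $\cos\theta_{j,i}$ and $\sin\theta_{j,i}$ and by the inner products of the $2m$ coefficient vectors. For integer vectors $y,y'\in[-2R,2R]^m$, the quantity $\mathrm{dist}_F(\iota y,\iota y')^2$ is a polynomial of degree at most $4mR+1$ in these variables.

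The set of points of $\mathcal C$ that are not good is determined by the signs of $2(|X|+1)R^m$ polynomials of this degree. Since $|X|\le5^m$, Lemma C.1 shows that only $\exp(O(m^3\log m))$ such sets occur as $F$ varies.

The sample $Y$ misses a fixed set of density more than $\delta$ with probability at most $e^{-m^4}$. So with probability at least $3/4$ it meets all those sets that have density more than $\delta$. If $F$ is an $\varepsilon$-embedding of $P$, then every point of $Y$ is good. Hence at most a $\delta$ fraction of $\mathcal C$ is not good.

*Separation.* Two points that come from the same sample $y$ are separated because $\iota X$ is.

For the other pairs, note that $\phi(l)=\kappa(tl)^{2M}$ is positive definite on $\mathbb Z$. So $\sqrt{1-\phi(l-l')}$ satisfies the triangle inequality. Also $1-\phi(1)=1-e^{-2a}\ge a$. Hence, of any two consecutive integers, at least one satisfies $1-\phi(l)\ge a/4$, and therefore
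$$|\kappa(tl)|^M\le e^{-a/8}.\tag{16}$$

Consider $y+z$ and a second point that is either $0$ or comes from another sample. Conditioned on the second point, the coordinates of the difference are independent, and each is uniform on $R$ consecutive integers. As $R$ is even, each coordinate satisfies (16) with probability at least $1/2$.

With probability at least $1-e^{-m/16}$, at least $m/4$ coordinates satisfy (16). By (2), the kernel value of the pair is then at most $e^{-am/32}\le e^{-q/128}\le1-\rho$.

There are at most $n^2$ pairs, and $m\ge k>\ln n/(8\tau^2)$. For small $\varepsilon$, separation thus fails with probability at most $n^2e^{-m/16}\le1/4$. Some choice of $Y$ has both properties. ∎

## D Remarks and Comparisons to Cheng et al. (2023)

**The parameter $\rho$.** Cheng et al. use $\rho$ for the resolution of the coordinates, while we use it for the separation of the points. The two agree up to a constant on their hard pair, which lies on the line. In Theorems 4.1 and 5.1, the coordinates are finer than the separation.

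**Their nonlinear step is necessary.** For the Laplacian kernel, the coordinates of the set in Theorem 5.1 are integer multiples of $t$, of size at most $(m^8+1)t\le nt$. For fixed small $\varepsilon$, Theorem 1.4 of Cheng et al. therefore embeds this set in $\mathrm{polylog}(n)$ dimensions. Their map takes sines and cosines of nonlinear functions of the input. With $\rho=n^{-1/(2C)}$, our Theorem 1.1 shows that $n^{\Omega(1)}$ of them are needed if these functions are linear, whatever linear layer follows.

**Kernel $k$-means.** For analytic kernels, Cheng et al. preserve the costs of all $k$-partitions with $\mathrm{poly}(\varepsilon^{-1}\log k)$ features. Take $k=n-1$ in our Theorem 1.3. A partition whose only non-singleton cluster is $\{x,y\}$ costs half the squared distance between $x$ and $y$. So for the Laplacian kernel, a diagonal map needs $\Omega(k)$ frequencies to preserve these costs within any constant factor.

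**The range of $n$.** Some lower bound on $n$ is unavoidable. De Carli Silva et al. (2016) show that if $B=\sum_iB_i$ is a finite sum of positive semidefinite $n\times n$ matrices, then there are weights $y_i\ge0$, only $O(n/\varepsilon^2)$ of them nonzero, with $B\preceq\sum_iy_iB_i\preceq(1+\varepsilon)B$.

By the theorems of Bochner and Carathéodory, the kernel matrix of $P$ is a finite convex combination of the positive semidefinite matrices $(\cos\langle\omega,x-y\rangle)_{x,y\in P}$. So $O(n/\varepsilon^2)$ data-dependent frequencies always suffice. This shows that Theorem 1.3 is tight for constant $\alpha>1$, and that a lower bound of order $\varepsilon^{-2}\rho^{-1}$ requires $n=\Omega(1/\rho)$.

**What is not settled.** Our bounds match for all Fourier maps when $n\ge(\varepsilon\rho)^{-C}$. For diagonal maps they match when $n\ge\varepsilon^{-C_1}\rho^{-1-b}$, for any fixed $b>0$. We have not determined the exact answer for all smaller $n$. The large-distortion bound of Theorem 1.3 is proved only for diagonal maps.
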